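# Fast Rates in Polynomial Time for Conditional Sparse Coding with Coherent Low Rank Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider grouped multivariate regression in which each group's $q\times p$ coefficient matrix combines at most $r$ out of $K$ unknown rank one matrices. We assume sub-Gaussian data, well conditioned covariates, and coefficient matrices of bounded spectral norm. We also assume that the left factors and the right factors used *within one group* have least singular value at least $1/\kappa$. The dictionary may be overcomplete and arbitrarily coherent, and the supports and coefficients may have any distribution.

For each fixed $\gamma>0$, we give a procedure that uses polynomial time and polynomially many groups of $n\gtrsim r\log(Kn)$ samples, and has expected excess risk $O\big(\kappa^2 r\,(r\log(Kn)+K^{\gamma})/n\big)$. The rate is parametric in $n$ and free of $p$ and $q$. If the left factors also have a polynomially small restricted isometry constant and the nonzero coefficients are not too small, the same procedure attains $O(\kappa^2r/n)$. For bounded $\kappa$, this is optimal even when the dictionary and supports are known. The procedure estimates the regression matrices and does not identify the dictionary.

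## 1. Introduction

Sparse coding represents each member of a family of signals with a few elements of a learned dictionary (Olshausen & Field, 1996). Xu & Lafferty (2012) carried this idea over to multivariate regression with grouped data. In their model, *conditional sparse coding*, the response $Y\in\mathbb R^q$ in group $g$ is predicted from the covariate $X\in\mathbb R^p$ by a matrix

$$B^{(g)}=\sum_{k=1}^K\alpha^{(g)}_kD_k ,$$

where the $D_k$ are shared low rank matrices and $\alpha^{(g)}$ is sparse. Fitting a rank $r$ matrix separately in each group costs order $r(p+q)/n$ in excess risk (Negahban & Wainwright, 2011). The hope is that, with enough groups, each one pays only for its few coefficients.

There are two obstacles. The first is that learning the dictionary is a nonconvex problem. Xu and Lafferty's bound of order $n^{-1/2}$, with only logarithmic dependence on the dimensions, presumes that a good dictionary has already been found. The second obstacle remains even when the dictionary is given. The usual $1/n$ rate for the lasso needs a restricted eigenvalue condition, and a large dictionary has no reason to satisfy one.

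We show that both obstacles can be overcome, and that the low rank of the dictionary entries is what removes the second. We assume sub-Gaussian data with well conditioned covariates, and coefficient matrices of bounded spectral norm. Each group uses at most $r$ rank one terms, whose factors have least singular value at least $1/\kappa$ on each side. For an even $t\ge4$, our procedure uses $(pqKn)^{O(t)}$ groups and operations. We analyze it twice.

The pessimistic analysis assumes nothing more about the dictionary or the codes. For $n\ge\max\{t,r\log(Kn)\}$, the expected excess risk is

$$O\left(\frac{\kappa^2\,r\,\big(r\log(Kn)+tK^{2/t}\big)}{n}\right).$$

This is our main result. Pooling replaces the dimension $p+q$ in the reduced rank rate by $\kappa^2(r\log(Kn)+tK^{2/t})$.

The optimistic analysis adds a polynomially small restricted isometry constant and a lower bound on the nonzero coefficients. The risk of the same procedure is then $O(\kappa^2r/n)$. Both results are oracle inequalities, so they remain meaningful when the model holds only approximately.

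## 2. Related Work

Maurer et al. (2013) prove an excess risk bound of order $\sqrt{\log K/n}$ for multitask sparse coding, for the global minimizer of a nonconvex objective. Efficient methods for a shared $K$-dimensional subspace give order $K/n$ (Tripuraneni et al., 2021), which does not exploit sparsity. When each group uses one of $K$ fixed regressors, Kong et al. (2020) trade a factor $K^{O(1/t)}$ in sample size against moments of order $t$. Our bound has a tradeoff of the same kind.

Algorithms that recover a dictionary typically need random or partly random codes, together with a condition on the dictionary (Spielman et al., 2012; Arora et al., 2014; Barak et al., 2015; Awasthi & Vijayaraghavan, 2018). Novikov & White (2023) recover entries by intersecting subspaces. Closer to our aims, Hazan & Ma (2016) and Bhaskara & Tai (2019) give up identification and compress arbitrary, directly observed signals. Their code lengths grow polynomially with the inverse accuracy. We know of no earlier published polynomial time method with a dimension-free $1/n$ rate for coherent overcomplete dictionaries and arbitrary codes.

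For a known unstructured dictionary, fast rates follow from restricted eigenvalues (Bickel et al., 2009). Under a complexity assumption, efficient estimators with sparse output cannot attain them on all designs (Zhang et al., 2014). Kelner et al. (2023) enlarge a known dictionary so that sparse predictors have small $\ell_1$ norm, and our argument has a similar aim. That rank can substitute for incoherence is the principle behind MUSIC (Schmidt, 1986; Davies & Eldar, 2012). Proposition 5.1 is a quantitative form of that principle.

Our inner loop is multiaccuracy boosting (Hébert-Johnson et al., 2018; Kim et al., 2019). We analyze it with polynomial and matrix exponential potentials from online learning (Cesa-Bianchi & Lugosi, 2006; Tsuda et al., 2005). Bairaktari et al. (2023) boost across tasks over a known set of features. Such tools by themselves lead to rates of order $n^{-1/2}$. The new step here is a localization that uses other groups' estimates in place of the unknown dictionary.

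## 3. Problem Formulation

A group is a distribution of $(X,Y)\in\mathbb R^p\times\mathbb R^q$. Groups are drawn independently from an unknown population, and each supplies $n$ independent samples. Corollary 5.1 treats a fixed collection of groups.

We suppress the group index. Let $\Sigma_X=\mathbb E XX^{\mathsf T}$ and $R(M)=\mathbb E\|Y-MX\|^2$, and let $B^*$ minimize $R$. The excess risk is

$$\mathcal E(M)=R(M)-R(B^*)=\|(M-B^*)\Sigma_X^{1/2}\|_F^2 .$$

A *rule* maps the samples of a group to a $q\times p$ matrix. We learn a rule $\widehat B$ from training groups and evaluate it on a new group. We write $\mathbb E_g$ for expectation over the new group and its samples, with the training data held fixed. From here on, $\mathbb E$ also averages over the training data.

For a matrix $A$, let $P_A$ and $Q_A$ project onto its column and row spaces, and set

$$\Pi_A(M)=P_AMQ_A,\qquad \Pi_A^\perp(M)=M-\Pi_A(M).$$

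The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. We write $[M]_c$ for $M$ with its singular values capped at $c$.

## 4. Anchored Conditional Sparse Coding

The procedure takes as input $K$, a rank $r\le\min(p,q,K)$, a norm bound $L\ge1$, and an even $t$ with $4\le t\le n$. It runs in epochs. Epoch $i$ uses the next $T=2^i$ samples of each group. The last epoch $i_*$ is the largest with $2^{i_*+1}-2\le n$, so that $2^{i_*}>n/4$. Each epoch begins with a rank $r$ *pilot* rule $A$ and improves it, using three ingredients.

**Anchors.** We evaluate the pilot on $H=Kn$ fresh groups and store the results $A_1,\dots,A_H$. For a group with pilot $A$, let $\bar U_h$ be an orthonormal basis for the sum of the column spaces of $A$ and $A_h$. Define $\bar V_h$ likewise for the row spaces, and pad both with zero columns to width $2r$. Define the block diagonal matrix

$$\mathcal W(S)=\bigoplus_{h=1}^H\begin{pmatrix}0&\bar U_h^{\mathsf T}S\bar V_h\\ \bar V_h^{\mathsf T}S^{\mathsf T}\bar U_h&0\end{pmatrix},$$

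of order $N=4rH$, and the potential

$$\Psi(S)=\frac1\eta\log\operatorname{tr}e^{\eta\mathcal W(S)},\qquad \eta=\min\Big\{\frac1{16br},\sqrt{\frac{\log N}{rT}}\Big\}.$$

Here $b$ is the constant of Lemma 5.1.

**Scores.** Let $(X_j,Y_j)$ be the $j$th sample of the epoch. For a rule $M$ that uses only earlier samples, its score is

$$Z_j(M)=(Y_j-MX_j)X_j^{\mathsf T}-2\big(M-[M]_L\big).$$

Once $M_1,\dots,M_j$ have been chosen, we put $Z_j=Z_j(M_j)$ and $S_j=Z_1+\dots+Z_j$, with $S_0=0$.

**Tests.** The tests at step $j$ are the following matrix-valued functions of a group's earlier samples:

- each coordinate matrix, multiplied by any monomial of degree at most $t$ in the entries of $A$, $P_A$ and $S_{j-1}$;
- the matrix $\Psi(S_{j-1})\nabla\Psi(S_{j-1})$;
- the current candidate $M$.

Let $\omega=(pqKn)^{C_0t}$, where $C_0$ is a large integer depending only on $L$.

---

**Algorithm 1** Anchored Conditional Sparse Coding

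Set $\widehat B_0=0$. For $i=1,\dots,i_*$, with $T=2^i$:

1. *Pilot step.* Let $A$ be a best rank $r$ approximation of $\widehat B_{i-1}$, obtained by truncating its SVD.
2. *Anchor step.* Compute $A_1,\dots,A_H$ from fresh groups.
3. *Boosting step.* For $j=1,\dots,T$, start from $M=0$ and repeat at most $\omega^5$ times:

   a. For every test $\phi$, average $\langle Z_j(M),\phi\rangle$ over $\omega^{13}$ fresh groups.

   b. If some average exceeds $1/(2\omega)$ in absolute value, set $M\leftarrow[M\pm\phi/(12\omega^2)]_{3L}$, using the sign of that average. Otherwise stop repeating.

   Call the resulting rule $M_j$.
4. Set $\widehat B_i=T^{-1}\sum_{j}M_j$.

Output $\widehat B=\widehat B_{i_*}$.

---

**Remarks on implementation.** A rule is stored as its anchors and its list of updates, and is evaluated by replaying them. There are at most $\omega$ tests per step. The number of groups and the number of operations are therefore both $(pqKn)^{O(t)}$, where we treat real arithmetic, SVDs and matrix exponentials as exact. The procedure does not need to know $\kappa$ or the covariances.

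## 5. Theoretical Analysis

Both analyses use the following assumptions.

**A1.** In every group, the moment generating function of $(X,Y)$ is at most $\exp(\|w\|^2/2)$ at every $w\in\mathbb R^{p+q}$, and $\Sigma_X\succeq\mu I$ for a fixed $\mu>0$.

**A2.** There are matrices $D_k=u_kv_k^{\mathsf T}$, $k\le K$, with unit vectors $u_k,v_k$. Each group is assigned a reference matrix

$$B^\circ=\sum_{k\in J}\alpha_kD_k,\qquad |J|\le r,\qquad\|B^\circ\|_2\le L .$$

The matrices $U_J=(u_k)_{k\in J}$ and $V_J=(v_k)_{k\in J}$ have least singular value at least $1/\kappa$, where $\kappa\ge1$.

We write $\Delta=\mathbb E\,\mathcal E(B^\circ)$ for the approximation error. It is zero when the model is exact. Below, $C$ denotes constants depending only on $L$ and $\mu$.

Assumption A1 fixes the scale, and implies that $(X,Y)$ has mean zero and covariance at most $I$. The covariance may differ between groups, and the regression need not be linear.

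Assumption A2 constrains only entries that occur in the same group. The pair $(J,\alpha)$ may have any distribution and may depend on $\Sigma_X$. Entries of rank $r_0$ are covered by splitting them along their SVDs, which multiplies $r$ and $K$ by $r_0$. The condition then applies to the resulting factors. Our bounds hold for every reference model satisfying A2.

As a benchmark, we first record the cost of estimating the coefficients alone.

**Theorem 5.1.** *There is a population satisfying A1 and A2, with $\mu=1/2$, $L=\kappa=1$, $\Delta=0$, orthonormal factors, a fixed support $J$ of size $r$, and $|\alpha_k|\ge1/4$ on $J$, for which every estimator has $\mathbb E\,\mathcal E(\widehat B)\ge r/(400n)$.*

All proofs are in Section 5.3.

### 5.1. Pessimistic Analysis

We begin with the geometric fact that low rank provides.

**Proposition 5.1.** *Suppose that A2 holds. Let $A$ be any matrix, and put $\varepsilon=\|A-B^\circ\|_F$ and $d_k=\|\Pi_A^\perp D_k\|_F$. Then*

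$$\sum_{k\in J}\alpha_k^2\|(I-P_A)u_k\|^2\le\kappa^2\varepsilon^2,\qquad\sum_{k\in J}\alpha_k^2d_k^2\le2\kappa^2\varepsilon^2 .$$

To see its use, let $A$ have rank at most $r$. Apart from a component in a known space of dimension $r^2$, the error $B^\circ-A$ is a combination of the unit matrices $\Pi_A^\perp D_k/d_k$, with $\ell_1$ norm at most $\kappa\sqrt{2r}\,\varepsilon$. This norm shrinks with the error. A slow rate bound therefore suggests a recursion $\varepsilon_{\rm new}^2\lesssim\varepsilon/\sqrt n$, whose fixed point has $\varepsilon^2\asymp1/n$.

The difficulty is that these unit matrices are unknown and vary from group to group, so they cannot be learned as a shared dictionary. The anchors resolve this. By symmetry, some anchor almost always captures $D_k$ at least as well as the group's own pilot does. The part of $D_k$ that this anchor captures lies in a known small subspace. The part that it misses is small, and is *the same for all groups*.

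**Theorem 5.2.** *Suppose that A1 and A2 hold, and that $n\ge\max\{t,r\log(Kn)\}$. Put $\Lambda=r\log(Kn)+tK^{2/t}$. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\widehat B)\le2\Delta+C\,\frac{\kappa^2r\Lambda}{n}.$$

Any fixed even $t\ge\max(4,2/\gamma)$ gives the polynomial time bound in the abstract. Taking $t$ of order $\log K$ gives $2\Delta+C\kappa^2r^2\log(Kn)/n$ with quasi-polynomial resources.

The groups need not be random, and the procedure also yields an explicit dictionary.

**Corollary 5.1.** *Suppose that the conditions of Theorem 5.2 hold.*

*(a) Fix any $G\ge(pqKn)^{Ct}$ groups with mutually independent samples. Train on a random subset of them and apply $\widehat B$ to all of them. The bound of Theorem 5.2 holds for the expected average excess risk, with $\Delta$ the average of $\mathcal E(B^\circ)$.*

*(b) With $Kn$ further groups, one can compute a dictionary of at most $Knr^2$ rank one matrices with the following property. A new group has a combination $\widetilde B$ of at most $r^3$ of them such that*

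$$\mathbb E\|\widetilde B-B^\circ\|_F^2\le C\kappa^2r\,\big(\Delta+\kappa^2r\Lambda/n\big).$$

The sparsity in (b) does not grow as the accuracy improves.

### 5.2. Optimistic Analysis

We now add an incoherence condition, on the left factors only.

**A3.** For some integer $\ell\ge1$ with $\ell^2<t$, every index set $J'$ of size at most $2r$ satisfies

$$\|U_{J'}^{\mathsf T}U_{J'}-I\|_2\le\delta:=\tfrac1{12}(Kn)^{-1/\ell}.$$

**Theorem 5.3.** *Suppose that A1, A2 and A3 hold, and that $n\ge t$. Put $\Lambda_0=tK^{2/t}$, and let $a\ge0$ be a lower bound on $|\alpha_k|$, $k\in J$, in all groups. Then Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(\widehat B)\le2\Delta+C\,\frac{\ell\kappa^2r}{n}\left(1+\min\Big\{\Lambda_0,\ \frac{\ell^2\kappa^4\Lambda_0^2}{na^2}\Big\}\right).$$

*In particular, if $a\ge\ell\kappa^2\Lambda_0/\sqrt n$, then $\mathbb E\,\mathcal E(\widehat B)\le2\Delta+C\ell\kappa^2r/n$.*

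With $a=0$ the minimum is $\Lambda_0$, and the bound is already linear in $r$. For bounded $\ell$ and $\kappa$, the last bound matches Theorem 5.1.

### 5.3. Proofs

*Proof of Theorem 5.1.* Let $D_k=e_ke_k^{\mathsf T}$ for $k\le r$. Take $X\sim N(0,I/2)$ and $Y=B^\circ X+N(0,I/4)$, with $\alpha_k=3/8\pm1/(8\sqrt n)$ and independent uniform signs. The joint covariance is block diagonal with blocks of trace at most one, so A1 holds.

The training groups are independent of the new group's signs. Flipping one sign changes the law of its $n$ samples by Kullback–Leibler divergence $1/16$, and hence by at most $1/4$ in total variation. So with probability at least $3/8$, we have $|\widehat B_{kk}-\alpha_k|\ge1/(8\sqrt n)$. Since $\mathcal E(\widehat B)\ge\frac12\sum_{k\le r}(\widehat B_{kk}-\alpha_k)^2$, the expected excess risk is at least $3r/(1024n)$. ∎

*Proof of Proposition 5.1.* We have

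$$(I-P_A)(B^\circ-A)=(I-P_A)U_J\operatorname{diag}(\alpha_J)V_J^{\mathsf T}.$$

The left side has Frobenius norm at most $\varepsilon$, and $\|MV_J^{\mathsf T}\|_F\ge\|M\|_F/\kappa$ for every $M$. This gives the first inequality. Transposition gives its analogue for $v_k$. The second inequality follows from

$$d_k^2=1-\|P_Au_k\|^2\|Q_Av_k\|^2\le\|(I-P_A)u_k\|^2+\|(I-Q_A)v_k\|^2 .\qquad∎$$

Theorems 5.2 and 5.3 share four lemmas. Within an epoch, the *past* at step $j$ consists of the training data, the identity of the new group, and its samples before $(X_j,Y_j)$. All candidates, pilots and outputs have spectral norm at most $3L$.

**Lemma 5.1.** *There is $b\ge1$, depending only on $L$, with the following property. Let $M$ and $F$ be determined by the past, with $\|M\|_2\le3L$. Then, conditionally on the past,*

$$\|\langle Z_j(M),F\rangle\|_{L^m}\le\tfrac13\,bm\|F\|_*\qquad(m\ge1).$$

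*In particular, for integer $m$, the $m$th absolute moment is at most $m!\,b^m\|F\|_*^m$.*

*Proof.* By the triangle inequality, it suffices to take $F=xy^{\mathsf T}$ with unit $x,y$. The variables $x^{\mathsf T}(Y_j-MX_j)$ and $X_j^{\mathsf T}y$ are sub-Gaussian with variance proxies $1+9L^2$ and $1$. By Cauchy–Schwarz, their product has $L^m$ norm $O(Lm)$. The remaining term of $\langle Z_j(M),F\rangle$ is at most $4L$ in absolute value. Finally, $(m/3)^m\le m!$. ∎

Call an epoch *good* if $|\mathbb E_g\langle Z_j,\phi\rangle|\le1/\omega$ for every step $j$ and every test $\phi$ at that step, including $\phi=M_j$.

**Lemma 5.2.** *Each epoch is good with probability at least $1-1/\omega$.*

*Proof.* By Lemma 5.1, the entries of $S_{j-1}$ have $L^m$ norm at most $bmn$. Also, $\|\nabla\Psi\|_*\le1$ and

$$\|\mathcal W(S)\|_2\le\Psi(S)\le\|S\|_2+\eta^{-1}\log N .$$

Since $t\le n$, a large $C_0$ ensures that every test has $\mathbb E_g\|\phi\|_F^2\le\omega$ and $\mathbb E_g\langle Z_j(M),\phi\rangle^2\le\omega^2$. At most $\omega^7$ averages are computed, each on groups independent of the rule being tested. By Chebyshev's inequality, all are within $1/(4\omega)$ of their means, except with probability $16\omega^{11}/\omega^{13}\le1/\omega$. Assume that this holds. It remains to show that each loop stops before its cap.

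Let $f(M)=\frac12R(M)+\psi(M)$, where $\psi(M)=\|M-[M]_L\|_F^2$ is the squared distance to the spectral norm ball of radius $L$. The function $f$ is convex, its gradient is $3$-Lipschitz, and the conditional mean of $Z_j(M)$ is $-\nabla f(M)$.

Capping at $3L$ does not increase $f$. Indeed, for $M'=[M]_{3L}$,

$$\langle\nabla\psi(M'),M-M'\rangle=4L\|M-M'\|_*,\qquad\|\tfrac12\nabla R(M')\|_2\le3L+1\le4L .$$

Thus $f(M)-f(M')\ge\langle\nabla f(M'),M-M'\rangle\ge0$.

An update uses a test whose true mean has the chosen sign and magnitude at least $1/(4\omega)$. It therefore lowers $\mathbb E_gf(M)$ by at least

$$\frac1{12\omega^2}\cdot\frac1{4\omega}-\frac32\cdot\frac{\omega}{144\omega^4}=\frac1{96\omega^3}.$$

Since $f\ge0$ and $f(0)\le q/2$, there are at most $48q\omega^3<\omega^5$ updates. ∎

Call a matrix-valued polynomial $\Phi$ in the entries of $(A,P_A,S_{j-1})$ *admissible* if its degree is at most $t$, its coefficients do not depend on the new group, and their absolute values sum to at most $\omega/n$. In a good epoch,

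$$|\mathbb E_g\langle Z_j,\Phi\rangle|\le1/n .\tag{5.1}$$

The coefficients may depend on the unknown dictionary and on the anchors. Every polynomial used below has coefficient sum $(pqKn)^{O(t)}$, with an absolute constant in the exponent, so it is admissible when $C_0$ is large.

**Lemma 5.3.** *In a good epoch $i$, the following hold.*

*(a) For any admissible $\Phi=\Phi(A,P_A)$,*

$$\mathbb E_g\,\mathcal E(\widehat B_i)\le\Delta+\frac2T\,\mathbb E_g\langle S_T,B^\circ-\Phi\rangle+\frac4n .$$

*(b) If $F_1,\dots,F_K$ do not depend on the new group and $\|F_k\|_*\le1$, then*

$$\big(\mathbb E_g\max_k|\langle F_k,S_T\rangle|^t\big)^{2/t}\le Cn\,tK^{2/t}.$$

*(c) If $n\ge r\log(Kn)$, then $\mathbb E_g\|\mathcal W(S_T)\|_2^2\le Cn\,r\log(Kn)$.*

*Proof.* (a) By convexity,

$$\mathbb E_g[f(M_j)-f(B^\circ)]\le\mathbb E_g\langle Z_j,B^\circ-M_j\rangle .$$

By (5.1) and the test $M_j$, the right side is at most $\mathbb E_g\langle Z_j,B^\circ-\Phi\rangle+2/n$. Now use $f\ge R/2$ and $f(B^\circ)=R(B^\circ)/2$, average over $j$, and apply Jensen's inequality.

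(b) Fix $F=F_k$ and put $s_j=\langle F,S_j\rangle$. Expand $s_j^t=(s_{j-1}+\langle F,Z_j\rangle)^t$. The linear term is controlled by (5.1) with $\Phi=t\,s_{j-1}^{t-1}F$. The higher terms are controlled by Lemma 5.1 and $\binom tm m!\le t^m$. Hence

$$\mathbb E_gs_j^t\le\mathbb E_gs_{j-1}^t+1+\sum_{m=2}^t(bt)^m\,\mathbb E_g|s_{j-1}|^{t-m}.$$

We claim that $\mathbb E_gs_j^t\le a_j^t$, where $a_j^2=6b^2t(j+t)$. Note that $a_j\ge2bt$. If the claim holds at $j-1$, the right side above is at most

$$a_{j-1}^t+3b^2t^2a_{j-1}^{t-2}\le a_j^t ,$$

by convexity of $x\mapsto x^{t/2}$. This proves the claim. Sum over $k$ and use $T+t\le2n$.

(c) Condition on the past. Let $W=\mathcal W(Z_j)$, and let $W_h$ be one of its blocks. For a unit vector $w$, each entry of $W_h$ and of $W_hw$ has the form $\langle Z_j,F\rangle$ with $\|F\|_*\le1$. So for $m\ge2$, the $L^{2m}$ norms of $\|W_h\|_F$ and $\|W_hw\|$ are at most $8rbm/3$ and $4\sqrt r\,bm/3$. Since $|w^{\mathsf T}W_h^mw|\le\|W_hw\|^2\|W_h\|_F^{m-2}$, Hölder's inequality gives

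$$\|w^{\mathsf T}W_h^mw\|_{L^2}\le\frac{m!\,(8br)^m}{4r}.$$

Let $\rho$ be $e^{\eta\mathcal W(S_{j-1})}$ divided by its trace. It is a convex combination of matrices $ww^{\mathsf T}$, each supported in one block. The same bound therefore holds for $\operatorname{tr}(\rho W^m)$. As $8br\eta\le1/2$, the remainder

$$\zeta=\eta^{-1}\operatorname{tr}\big(\rho\,(e^{\eta W}-I-\eta W)\big)$$

has conditional $L^2$ norm at most $32b^2r\eta\le2b$.

Write $\Psi_j=\Psi(S_j)$. The Golden–Thompson inequality, $\operatorname{tr}e^{M+M'}\le\operatorname{tr}(e^Me^{M'})$ for symmetric $M,M'$, together with $\log x\le x-1$, gives

$$0\le\Psi_j\le\Psi_{j-1}+\langle Z_j,\nabla\Psi(S_{j-1})\rangle+\zeta .$$

Square this, and apply Lemma 5.1 and the test $\Psi\nabla\Psi$. We obtain

$$\mathbb E_g\Psi_j^2\le\mathbb E_g\Psi_{j-1}^2+Cr\eta\,\mathbb E_g\Psi_{j-1}+C .$$

Thus $x=\max_j(\mathbb E_g\Psi_j^2)^{1/2}$ satisfies $x^2\le(\eta^{-1}\log N)^2+Cr\eta Tx+CT$. By the choice of $\eta$,

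$$x\le C\big(\sqrt{rT\log N}+r\log N\big).$$

The claim follows from $\log N\le C\log(Kn)$ and $T\le n$. ∎

Since $\|B^*\|_2\le\mu^{-1/2}$, every rule above has $\mathcal E\le C\min(p,q)$. The event that epoch $i$ is not good therefore contributes at most $C/n$ to $x_i:=\mathbb E\,\mathcal E(\widehat B_i)$. In each epoch, write $\varepsilon=\|A-B^\circ\|_F$ for the error of the pilot on the new group.

**Lemma 5.4.** *Suppose that for some $c\ge0$, every epoch satisfies*

$$x_i\le\Delta+\frac{\mu}{256}\,\mathbb E\varepsilon^2+c\Big(\frac nT\Big)^4 .\tag{5.2}$$

*Then $x_{i_*}\le2\Delta+512c+8L^2r/n$.*

*Proof.* The matrix $B^\circ$ has rank at most $r$, so $\varepsilon\le2\|\widehat B_{i-1}-B^\circ\|_F$. Hence $\mathbb E\varepsilon^2\le(8/\mu)(x_{i-1}+\Delta)$. For $y_i=x_i-2\Delta$, inequality (5.2) gives

$$y_i\le y_{i-1}/32+256c\cdot16^{\,i_*-i}.$$

Also $y_0\le2L^2r$, since $\mathcal E(0)\le2\mathcal E(B^\circ)+2\|B^\circ\|_F^2$. Iterate, and use $32^{-i_*}\le4/n$. ∎

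*Proof of Theorem 5.2.* Fix an epoch. For each $k$, let $h(k)$ minimize $\|\Pi_{A_h}^\perp D_k\|_F$ over the anchors, and put

$$G_k=\Pi^\perp_{A_{h(k)}}D_k,\qquad d_k^\star=\|G_k\|_F\le1 .$$

These matrices do not depend on the new group.

Condition on the pilot rule. The value $d_k=\|\Pi_A^\perp D_k\|_F$ for the new group and the corresponding values for the $H$ anchors are independent and identically distributed. Hence $\mathbb P(d_k<d_k^\star)\le1/(H+1)$. Moreover $|\alpha_k|\le\kappa L$, because $U_J\operatorname{diag}(\alpha_J)=B^\circ V_J(V_J^{\mathsf T}V_J)^{-1}$. Proposition 5.1 now gives

$$\mathbb E\sum_{k\in J}\alpha_k^2(d_k^\star)^2\le\mathbb E\sum_{k\in J}\alpha_k^2d_k^2+\kappa^2L^2\sum_{k=1}^K\mathbb P(d_k<d_k^\star)\le\kappa^2\Big(2\,\mathbb E\varepsilon^2+\frac{L^2}n\Big).\tag{5.3}$$

Since $\Pi_AA=A$, we can decompose the error of the pilot as

$$B^\circ-A=\Pi_A(B^\circ-A)+\sum_{k\in J}\alpha_k\big(\Pi_{A_{h(k)}}D_k-\Pi_AD_k\big)+\sum_{k\in J}\alpha_kG_k .\tag{5.4}$$

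The first term has rank at most $r$, and so has nuclear norm at most $\sqrt r\,\varepsilon$. The $k$th matrix in the middle sum has rank at most two and equals $\Pi_A^\perp D_k-G_k$. Its nuclear norm is therefore at most $\sqrt2(d_k+d_k^\star)$. Each of these matrices has its columns in the span of $\bar U_h$ and its rows in the span of $\bar V_h$, for a single $h$. Any such matrix $M$ satisfies $\langle S,M\rangle\le\|\mathcal W(S)\|_2\|M\|_*$.

In the last sum, $G_k$ has rank at most two. We may thus write $G_k=\sqrt2\,d_k^\star F_k$, where $\|F_k\|_*\le1$ and $F_k$ does not depend on the new group.

Put $\bar\varepsilon^2=\varepsilon^2+\kappa^{-2}\sum_{k\in J}\alpha_k^2(d_k^\star)^2$. Using (5.4), Cauchy–Schwarz over $J$, and Proposition 5.1, we get

$$\langle S_T,B^\circ-A\rangle\le C\kappa\sqrt r\;\bar\varepsilon\,\Big(\|\mathcal W(S_T)\|_2+\max_k|\langle F_k,S_T\rangle|\Big).$$

By (5.3), $\mathbb E\bar\varepsilon^2\le3\,\mathbb E\varepsilon^2+L^2/n$. In a good epoch, Lemma 5.3(b,c) bounds the second moment of the last factor by $Cn\Lambda$. Apply Lemma 5.3(a) with $\Phi=A$, and then Cauchy–Schwarz:

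$$x_i\le\Delta+\frac{C\kappa\sqrt{rn\Lambda}}{T}\Big(\mathbb E\varepsilon^2+\frac1n\Big)^{1/2}+\frac Cn\le\Delta+\frac\mu{256}\mathbb E\varepsilon^2+\frac{C\kappa^2r\Lambda}{n}\Big(\frac nT\Big)^2 .$$

This implies (5.2) with $c=C\kappa^2r\Lambda/n$, and Lemma 5.4 completes the proof. ∎

*Proof of Corollary 5.1.* (a) Take the uniform population on the $G$ groups, and let $G_0$ bound the number of training groups. Drawing the training groups and the evaluated group with replacement produces a repeated index with probability at most $(G_0+1)^2/G$. Outside this event, the experiment can be coupled with that of Theorem 5.2. Since $\mathcal E\le C\min(p,q)$, the expected risks differ by at most $C/n$ once $G\ge npq(G_0+1)^2$.

(b) Perform one more pilot step and anchor step. Take as the dictionary all outer products of a left and a right singular vector of the same anchor. Then $\widetilde B=\sum_{k\in J}\alpha_k\Pi_{A_{h(k)}}D_k$ uses at most $r^3$ entries, and

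$$\|\widetilde B-B^\circ\|_F^2\le r\sum_{k\in J}\alpha_k^2(d_k^\star)^2 .$$

Apply (5.3), the bound $\mathbb E\varepsilon^2\le(8/\mu)(x_{i_*}+\Delta)$, and Theorem 5.2. ∎

*Proof of Theorem 5.3.* Fix an epoch. We will choose a better $\Phi$ in Lemma 5.3(a), using $P_A$ as a soft indicator of the support. Define

$$\nu_k=u_k^{\mathsf T}P_Au_k,\qquad\theta_k=\nu_k^\ell\in[0,1],\qquad\Theta=\operatorname{diag}(\theta_k).$$

*Step 1: the weights.* Let $J'$ index the $\lfloor1/\delta\rfloor r$ largest $\nu_k$, or all of them if there are fewer. Splitting $J'$ into blocks of size at most $r$ and using A3 gives $\|U_{J'}\|_2^2\le2$. Hence $\sum_{k\in J'}\nu_k=\|P_AU_{J'}\|_F^2\le2r$, and $\nu_k\le4\delta$ outside $J'$. It follows that

$$\sum_k\theta_k\le2r+K(4\delta)^\ell\le3r .\tag{5.5}$$

Extend $\alpha$ by zeros, and put $\beta_k=|\alpha_k|\sqrt{1-\nu_k}$. Proposition 5.1 gives $\sum_k\beta_k^2\le\kappa^2\varepsilon^2$. Since $1-\theta_k\le\min\{1,\ell(1-\nu_k)\}$, for $\alpha_k\ne0$ we have

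$$(1-\theta_k)|\alpha_k|\le\min\big\{\sqrt\ell\,\beta_k,\ \ell\beta_k^2/|\alpha_k|\big\}.\tag{5.6}$$

*Step 2: a polynomial encoder.* Let $\mathcal D(M)=(\langle D_k,M\rangle)_{k\le K}$, and let $\Gamma$ be the Gram matrix of the $D_k$ minus the identity. Then $\Gamma$ is the entrywise product of $U^{\mathsf T}U-I$ and $V^{\mathsf T}V$. Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm. So the principal submatrices of $\Gamma$ of order at most $2r$ have norm at most $\delta$.

Let $\|y\|_{(r)}$ be the Euclidean norm of the $r$ entries of $y$ that are largest in magnitude. Let $\|z\|_\sharp=\max\{\|z\|_2,\|z\|_1/\sqrt r\}$. Then

$$\|\Gamma z\|_{(r)}\le2\delta\|z\|_\sharp,\qquad\|\mathcal D(M)\|_{(r)}\le2\|M\|_F,\tag{5.7}$$

$$\sum_k\theta_ky_k^2\le3\|y\|_{(r)}^2,\qquad\|\Theta y\|_\sharp\le3\|y\|_{(r)} .\tag{5.8}$$

For the first inequality, sort $z$ by magnitude and split it into blocks of size $r$. The Euclidean norms of the blocks sum to at most $\|z\|_2+\|z\|_1/\sqrt r$. The second holds because any $r$ entries have a Gram matrix of norm at most $1+\delta$. The inequalities (5.8) follow from (5.5) and Cauchy–Schwarz.

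Define

$$w^0=0,\qquad w^{m+1}=\Theta\big(\mathcal D(A)-\Gamma w^m\big),\qquad\Phi=\sum_kw_k^\ell D_k .$$

This $\Phi$ is a polynomial in $(A,P_A)$ of degree at most $\ell^2+1\le t$. Its coefficient sum is at most $Kpq\,(2Kpq^{\ell+1})^\ell$, so it is admissible. The errors $z^m=\alpha-w^m$ satisfy

$$z^{m+1}=(I-\Theta)\alpha-\Theta y^m,\qquad y^m=\Gamma z^m+\mathcal D(A-B^\circ).$$

By (5.6)–(5.8),

$$\|z^{m+1}\|_\sharp\le7\sqrt\ell\,\kappa\varepsilon+6\delta\|z^m\|_\sharp,\qquad\|z^0\|_\sharp\le\kappa L\sqrt r .$$

Since $6\delta\le1/2$ and $(6\delta)^\ell\le1/(Kn)$, we conclude that

$$\|y^{\ell-1}\|_{(r)}\le C\sqrt\ell\,\kappa\,(\varepsilon+1/n).$$

*Step 3: the risk.* Put

$$\xi=T^{-1}\max_k|\langle D_k,S_T\rangle|,\qquad\Xi_j=\sum_k\theta_k\langle D_k,S_j\rangle^2 .$$

Since $B^\circ-\Phi=\sum_kz_k^\ell D_k$, Step 2 and (5.8) give

$$\frac1T\langle S_T,B^\circ-\Phi\rangle\le\xi\sum_{k\in J}(1-\theta_k)|\alpha_k|+\frac{C\sqrt{\ell\,\Xi_T}\,\kappa}{T}\Big(\varepsilon+\frac1n\Big).\tag{5.9}$$

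Suppose that the epoch is good. The polynomial $\sum_k\theta_k\langle D_k,S_{j-1}\rangle D_k$ is admissible. By (5.1), (5.5) and Lemma 5.1, $\mathbb E_g\Xi_j\le\mathbb E_g\Xi_{j-1}+Cr$, and so $\mathbb E_g\Xi_T\le CrT$. The last term of (5.9) thus has mean at most

$$\frac{\mu}{1024}\,\mathbb E_g\varepsilon^2+\frac{C\ell\kappa^2r}{T}.$$

For the first term, let $\tau=\mu/(1024\kappa^2)$. If $\ell\xi\le\tau|\alpha_k|$, use the second bound in (5.6). Otherwise use the first bound and $\sqrt\ell\,\xi\beta_k\le\tau\beta_k^2+\ell\xi^2/(4\tau)$. In both cases,

$$\xi(1-\theta_k)|\alpha_k|\le\tau\beta_k^2+\frac{\ell\xi^2}{4\tau}\min\Big\{1,\frac{\ell^2\xi^2}{\tau^2a^2}\Big\}.$$

The terms $\tau\beta_k^2$ sum to at most $\mu\varepsilon^2/1024$. Because $t\ge4$, Lemma 5.3(b) gives

$$\mathbb E_g\xi^2\le(\mathbb E_g\xi^4)^{1/2}\le C\,\frac{\Lambda_0}{n}\Big(\frac nT\Big)^2 .$$

Substituting these bounds into Lemma 5.3(a) yields (5.2) with

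$$c=C\,\frac{\ell\kappa^2r}{n}\left(1+\min\Big\{\Lambda_0,\frac{\ell^2\kappa^4\Lambda_0^2}{na^2}\Big\}\right).$$

Lemma 5.4 completes the proof. ∎

## 6. Examples and Limitations

### 6.1. Examples

*Clustered dictionaries.* Start with a dictionary satisfying A2, and replace each entry by many slightly perturbed rank one copies. Let each group use one copy of each of its entries. The restricted eigenvalue of order two tends to zero with the size of the perturbations, while $\kappa$ stays bounded. Theorem 5.2 holds uniformly over all sufficiently small perturbations, including clusters nested at many scales.

*Random dictionaries.* Let the $u_k$ and $v_k$ be independent and uniform on their spheres, with $p=q$. With high probability, their restricted isometry constants of order $2r$ are $O(\sqrt{r\log K/q})$. Suppose that $K$ and $n$ are polynomial in $q$, and that $r\le q^{1-\gamma}$. Then for large $q$, A3 holds with constant $\ell$ and $t$, and $\kappa\le2$ for every support. Theorem 5.3 applies even if the codes are chosen adversarially after the dictionary is drawn, subject to $\|B^\circ\|_2\le L$.

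### 6.2. Limitations

The polynomials in Algorithm 1 are far too large for practical use, and we report no experiments. Our guarantees are averages over groups, whereas Xu and Lafferty bound a maximum. Groups that share samples are not covered. The bounds are stated at the fixed scale set by A1 and do not shrink with the noise variance.

Theorem 5.2 exceeds the lower bound of Theorem 5.1 by a factor of order $\kappa^2\Lambda$. We do not know whether its quadratic dependence on $r$ is necessary in polynomial time. We also do not know whether $K^\gamma$ can be replaced by a power of $\log K$ in polynomial time. The implicit moment methods of Liu & Li (2022) and Diakonikolas & Kane (2024) make such a replacement for Gaussian mixtures.
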